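# Unique continuation for two classes of soft repulsive pairwise interaction point processes, and estimation from thin windows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study pairwise interaction point processes in dimension $d\ge2$ whose potential is nonnegative and has no hard core. Two classes of potentials are treated. The first consists of isotropic potentials, locally integrable away from the origin, with finite range or an integrable analytic tail. The second consists of measurable anisotropic potentials that are positive exactly on a bounded strictly convex set. Within either class, and for constant activity, the law of the pattern in any nonempty open set determines the activity, the potential at all distances and the Gibbs measure on the whole space. For a nonzero finite-range potential of the first class, it even determines an arbitrary positive bounded activity function everywhere. Neither stationarity nor mixing is assumed.

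We give two applications for finite-range potentials of these classes. On σ-compact parameter sets, the interaction function can be estimated consistently from increasing unions of balls of any fixed radius if and only if their volume diverges. Also, for a stationary Gibbs measure, the uniform mixing coefficient of a single cell tends to zero if and only if the Gibbs measure is unique.

**Keywords:** pairwise interaction point process, edge effects, identifiability, unique continuation, uniform strong consistency, mixing random fields.

## 1 Introduction

Pairwise interaction point processes describe regular patterns in forestry and ecology, as well as classical gases in equilibrium. Their interaction function was estimated nonparametrically by Diggle, Gates and Stibbard [10], and by Bayesian smoothing in Heikkinen and Penttinen [15]. Morsli [19], following Coeurjolly and Morsli [5], built a kernel estimator from pairs of points with an otherwise empty neighbourhood, and studied its uniform strong consistency under mixing conditions. Ba, Coeurjolly and Cuevas-Pacheco [1] proved consistency and asymptotic normality of a series estimator. For parametric results without mixing we refer to Comets [6], Dereudre and Lavancier [9] and Coeurjolly and Lavancier [4].

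These consistency theorems use windows that grow in every direction, so that edge effects become negligible. Indeed, the conditional intensity at a location can be evaluated only if its whole interaction neighbourhood is observed. A transect thinner than the interaction range contains no such location. In small, widely spaced quadrats, one never even sees a pair of points at a distance comparable to the range. It is then unclear whether the interaction function is identifiable at all.

The inverse theorems of statistical mechanics also use global data. Henderson's theorem ([16]; Frommer, Hanke and Jansen [12]) needs the pair correlation at all distances. Chayes, Chayes and Lieb [3] recover an external field from the density at all locations. Frommer, Kuna and Tsagkarogiannis [13] express the potential through correlation functions integrated over the whole space, under a smallness condition.

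The main result of this paper is that any open set suffices. It holds for $d\ge2$, for finite nonnegative potentials that are isotropic with finite range or an analytic tail (Theorem 1), or that have a strictly convex zone of interaction (Theorem 2). Two Gibbs processes of the same class, with constant activities, that agree in law on an open set have the same parameters and the same law everywhere. In particular, any two distinct phases of such a model differ in every open set. To our knowledge this is new even when the potential is known.

For finite range, we deduce an estimator that needs no mixing, no stationarity, no knowledge of the range and no growth of the window in all directions (Theorem 3). We also show that the decay of the one-cell mixing coefficients used in [19] characterizes uniqueness and tail triviality (Theorem 4). Recent sufficient conditions for uniqueness and mixing are given by Göbel et al. [14]. Our results are qualitative: we claim neither a rate of convergence nor computational efficiency.

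The proof treats the points of the window as probes. Configurations with many points separate the interaction inside the window from the field created by the hidden points. A moment argument then gives the law of this field, in the way that a Cox process determines its directing measure [7]. The field reveals some of the hidden points, which serve as the next probes. To locate these points we use analytic wave front sets [17] in the isotropic case. In the anisotropic case we use exposed boundaries, an idea familiar from the Boolean model [18].

Section 2 fixes notation. Section 3 describes the model and the estimator. The results are stated in Section 4 and proved in Section 5. The Appendix contains two auxiliary propositions.

## 2 Generic notation and basic tools

Unless otherwise stated, $d\ge2$. We write $o$ for the origin, $B(\xi,r)$ for an open Euclidean ball, and $|\cdot|$ for both Euclidean norm and volume. Sums and differences of sets are Minkowski sums and difference sets. A convex set is *strictly convex* if its boundary contains no segment.

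Let $N_{lf}$ be the space of locally finite subsets of $\mathbb R^d$, and put $\mathbf x_\Lambda=\mathbf x\cap\Lambda$. If $\mathbf X$ has law $P$, then $P_\Lambda$ is the law of $\mathbf X_\Lambda$. A function on $N_{lf}$ is *local* if it depends only on $\mathbf x_\Lambda$ for some bounded $\Lambda$. The Janossy densities $j_k$ on a bounded set $\Lambda$ are the symmetric functions such that
$$\mathbb EF(\mathbf X_\Lambda)=\sum_{k\ge0}\frac1{k!}\int_{\Lambda^k}F(\boldsymbol\xi)\,j_k(\boldsymbol\xi)\,d\boldsymbol\xi ,$$
where $\boldsymbol\xi=(\xi_1,\dots,\xi_k)$ is identified with the set of its entries.

A function is called *analytic at a point* if, near that point, it is almost everywhere equal to a real-analytic function.

## 3 The model and its estimator

The activity is a bounded measurable function $\beta:\mathbb R^d\to(0,\infty)$, with supremum $\bar\beta$. The potential is an even measurable function $v:\mathbb R^d\to[0,\infty)$, possibly unbounded. The interaction function is $V=e^{-v}$. We always assume that $v(t)\le\bar v(|t|)$ for large $|t|$, where $\bar v$ is nonincreasing and $\int^\infty\bar v(r)r^{d-1}dr<\infty$. Put
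$$h_{\mathbf x}(\xi)=\sum_{\eta\in\mathbf x}v(\xi-\eta),\qquad w(\boldsymbol\xi)=\prod_i\beta(\xi_i)\prod_{i<j}V(\xi_i-\xi_j).$$
The Papangelou conditional intensity is $\lambda(\xi,\mathbf x)=\beta(\xi)e^{-h_{\mathbf x}(\xi)}$. The set $\mathcal G(\beta,v)$ of Gibbs measures consists of the laws that satisfy the Georgii–Nguyen–Zessin formula [20]
$$\mathbb E\sum_{\xi\in\mathbf X}g(\xi,\mathbf X\setminus\xi)=\int\mathbb E\,g(\xi,\mathbf X)\lambda(\xi,\mathbf X)\,d\xi,\qquad g\ge0.\tag{3.1}$$
Changing $\beta$ or $v$ on a null set does not affect (3.1). Iterating (3.1) gives, for bounded Borel $U$ and $F\ge0$,
$$\mathbb EF(\mathbf X)=\sum_{k\ge0}\frac1{k!}\int_{U^k}w(\boldsymbol\xi)\,\mathbb E\Big[\mathbb 1(\mathbf X_U=\emptyset)\,F(\mathbf X\cup\boldsymbol\xi)\prod_ie^{-h_{\mathbf X}(\xi_i)}\Big]d\boldsymbol\xi.\tag{3.2}$$
We use four standard consequences of these formulas.

* **(P1)** $P(\mathbf X_U=\emptyset)\ge e^{-\bar\beta|U|}$.
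* **(P2)** For $g\ge0$, $\mathbb E\big[\mathbb 1(\mathbf X_U=\emptyset)\sum_{\eta\in\mathbf X}g(\eta)\big]\le\bar\beta\,P(\mathbf X_U=\emptyset)\int_{U^c}g$. In particular, almost surely $\mathbf X$ avoids any given null set and $h_{\mathbf X}$ is finite everywhere.
* **(P3)** The Janossy densities on $U$ satisfy $0<j_k\le\bar\beta^k$. So $P_U$ is equivalent to the Poisson law on $U$.
* **(P4)** The correlation functions are $w(\boldsymbol\xi)\,\mathbb E\prod_ie^{-h_{\mathbf X}(\xi_i)}$. They are at most $\bar\beta^k$, and hence determine $P$.

Let $\gamma_\Lambda(\cdot\mid\mathbf y)$ be the kernel that keeps $\mathbf y$ outside $\Lambda$ and resamples the inside with Janossy densities proportional to $w(\boldsymbol\xi)\prod_ie^{-h_{\mathbf y\setminus\Lambda}(\xi_i)}$. By (3.2), it is the conditional law of $\mathbf X$ given the pattern outside $\Lambda$.

For estimation, the parameter is $\theta=(\beta,V)$ with $\beta$ constant. We use the metric $|\beta-\tilde\beta|+\|V-\tilde V\|_{L^1}$, and write $\mathcal G(\theta)$ and $\gamma^\theta_\Lambda$.

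**Condition $C(W_n)$.** The windows $W_n$ are bounded and increasing. Each is a nonempty union of open balls of a fixed radius $\varepsilon>0$.

**Condition $C(\Theta)$.** The parameter set is an increasing union $\Theta=\bigcup_m\Theta_m$ of nonempty compact sets. The potentials in $\Theta_m$ vanish outside a ball that depends only on $m$.

Choose centres $z_1,z_2,\dots$ inductively so that the balls $B(z_i,\varepsilon)$, $i\le N_n$, form a maximal disjoint family in $W_n$. Then $W_n\subset\bigcup_{i\le N_n}B(z_i,3\varepsilon)$, so $N_n\to\infty$ if and only if $|W_n|\to\infty$. Let $\hat\mu_N$ be the empirical law of the patterns $(\mathbf X-z_i)\cap B(o,\varepsilon)$, $i\le N$.

Fix a countable π-system $(A_k)_{k\ge1}$ generating the σ-field of configurations in $B(o,\varepsilon)$, and set
$$\varrho(\mu,\nu)=\sum_k2^{-k}|\mu(A_k)-\nu(A_k)|.$$
Put $L_N=\varepsilon+\log N$. Let $\mathcal M_N(\theta)$ be the convex hull of the marginals on $B(o,\varepsilon)$ of the laws $\gamma^\theta_{B(o,L_N)}(\cdot\mid\mathbf y)$, $\mathbf y\in N_{lf}$. We call $\theta$ *accepted* if
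$$\inf_{\nu\in\mathcal M_N(\theta)}\varrho(\hat\mu_N,\nu)<N^{-1/4}.\tag{3.3}$$
Fix a dense sequence in each $\Theta_m$. Take the smallest $m$ whose sequence has an accepted term, and let $\hat\theta_N$ be its first accepted term. If there is no such $m$, use a fixed default value. The estimator based on $\mathbf X\cap W_n$ is $(\hat\beta_n,\hat V_n)=\hat\theta_{N_n}$.

## 4 Unique continuation and uniform strong consistency

We consider two classes of potentials.

**Condition $I$.** $v(t)=f(|t|)$, with $f$ locally integrable on $(0,\infty)$. For some $R_0,\kappa>0$, the restriction of $f$ to $(R_0,\infty)$ extends holomorphically to $\{\operatorname{Re}z>R_0,\ |\operatorname{Im}z|<\kappa\}$, and $|f(z)|\le\bar v(\operatorname{Re}z)$ there.

The tail requirement is automatic for finite range. It also holds for the Gaussian core and Yukawa potentials, and for $|t|^{-p}$ with $p>d$.

**Condition $A$.** The set $S=\{v>0\}$ is nonempty, open, bounded and strictly convex.

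Under Condition $A$, the set $S$ is not assumed known, and $v$ need only be measurable on it.

**Theorem 1.** *Let $d\ge2$, $P\in\mathcal G(\beta,v)$ and $\tilde P\in\mathcal G(\tilde\beta,\tilde v)$, where $v$ and $\tilde v$ satisfy Condition $I$. Assume at least one of the following:*

1. *$\beta$ and $\tilde\beta$ are constant;*
2. *$v$ fails to be analytic at some point of $\mathbb R^d$.*

*If $P_W=\tilde P_W$ for some nonempty open set $W$, then $\beta=\tilde\beta$ and $v=\tilde v$ almost everywhere on $\mathbb R^d$, and $P=\tilde P$.*

The second alternative holds for every finite-range potential that is not almost everywhere zero.

**Theorem 2.** *Let $d\ge2$, $P\in\mathcal G(\beta,v)$ and $\tilde P\in\mathcal G(\tilde\beta,\tilde v)$, where $\beta,\tilde\beta$ are constant and $v,\tilde v$ satisfy Condition $A$. If $P_W=\tilde P_W$ for some nonempty open set $W$, then $\beta=\tilde\beta$, $v=\tilde v$ almost everywhere, and $P=\tilde P$.*

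**Corollary 1.** *Let $v$ satisfy Condition $I$ and fail to be analytic at some point, and let $P\in\mathcal G(\beta,v)$. Let $W$ be nonempty and open, and let $\Lambda$ be a bounded Borel set of positive volume. Then $\mathbf X_W$ and the number of points in $\Lambda$ are dependent, however far apart $W$ and $\Lambda$ are.*

**Remark.** Some restrictions are needed.

(i) Theorem 1 fails with a hard core. If the diameter of $W$ is below the hard-core distance, the law of a stationary process on $W$ depends only on its intensity. By the low-activity expansion [21], hard-sphere processes with different diameters can have the same intensity.

(ii) Theorem 1 fails for $d=1$, and isotropy cannot simply be deleted from it. Take a constant $\beta$ and $v=\mathbb 1_{(-1,1)^d}$. Let $g$ be an increasing $C^1$ diffeomorphism of $\mathbb R$ with $g(s+1)=g(s)+1$, equal to the identity on $[0,1/2]$ but not everywhere. Applying $g$ to the first coordinate of every point preserves all interactions. It produces a Gibbs process with the nonconstant activity $\beta\,(g^{-1})'(\xi^{(1)})$ and the same pattern in the slab $0<\xi^{(1)}<1/2$.

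We do not know whether Theorem 2 holds for every finite-range nonnegative potential. Attractive potentials are not covered.

### 4.1 Strong consistency from thin windows

**Theorem 3.** *Assume Conditions $C(W_n)$ and $C(\Theta)$. Suppose that all potentials in $\Theta$ satisfy Condition $I$, or that all satisfy Condition $A$.*

1. *If $|W_n|\to\infty$, then for every $\theta=(\beta,V)\in\Theta$ and every $P\in\mathcal G(\theta)$,*
$$|\hat\beta_n-\beta|+\|\hat V_n-V\|_{L^1}\longrightarrow0\qquad P\text{-a.s.}$$
*If the interaction functions in each $\Theta_m$ are uniformly equicontinuous, then also $\sup_{t\in\mathbb R^d}|\hat V_n(t)-V(t)|\to0$ $P$-a.s.*
2. *If $\sup_n|W_n|<\infty$ and $\Theta$ has at least two elements, no estimator based on $\mathbf X\cap W_n$ is consistent on $\Theta$.*

For example, let $\Theta_m$ consist of the pairs with $1/m\le\beta\le m$ and $V$ isotropic, such that
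$$1/m\le V\le1,\qquad V=1\text{ outside }B(o,m),\qquad|V(s)-V(t)|\le m|s-t|^{1/m}.$$
One estimator is then uniformly strongly consistent for all nonnegative, isotropic, Hölder continuous potentials of finite range. This holds at every activity and in every phase. The windows may be arbitrarily thin transects, or arbitrarily small quadrats placed arbitrarily far apart.

### 4.2 The uniform and strong mixing conditions

Fix $\ell>0$ and let $\Lambda_i=\ell(i+[0,1)^d)$, $i\in\mathbb Z^d$. Put $\mathcal F_0=\sigma(\mathbf X_{\Lambda_0})$ and $\mathcal T_n=\sigma(\mathbf X_{\Lambda_i}:|i|_\infty\ge n)$. For stationary $P$, define
$$\phi_{1,\infty}(n)=\sup_{A\in\mathcal F_0}\|P(A\mid\mathcal T_n)-P(A)\|_\infty,\qquad\alpha_{1,\infty}(n)=\sup_{A\in\mathcal F_0,\,T\in\mathcal T_n}|P(A\cap T)-P(A)P(T)|.$$
We condition on the remote cells, as in the inequalities of Dedecker [8] and El Machkouri [11] on which [19] relies.

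**Theorem 4.** *Let $\beta$ be constant, let $v$ have finite range and satisfy Condition $I$ or $A$, and let $P\in\mathcal G(\beta,v)$ be stationary. For every cell size $\ell>0$:*

1. *$\phi_{1,\infty}(n)\to0$ if and only if $\mathcal G(\beta,v)=\{P\}$;*
2. *$\alpha_{1,\infty}(n)\to0$ if and only if $P$ is trivial on $\bigcap_n\mathcal T_n$.*

For these potentials, summability conditions on $\phi_{1,\infty}$ such as those of [19] can therefore never hold when phases coexist.

## 5 Proofs

### 5.1 A lemma common to Theorems 1 and 2

Objects attached to the second model carry a tilde. For bounded Borel sets $\Lambda$ and $D$, we say that the models *agree on* $(\Lambda,D)$ if
$$P(\mathbf X_\Lambda\in\cdot\,,\ \mathbf X_D=\emptyset)=\tilde P(\mathbf X_\Lambda\in\cdot\,,\ \mathbf X_D=\emptyset).$$
Agreement is preserved when $\Lambda$ is replaced by a set contained in $\Lambda\cup D$ up to a null set.

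**Lemma 1.** *Let $U$ be nonempty, bounded, open and disjoint from $D$, and suppose that the models agree on $(U,D)$. Let $Q$ and $\tilde Q$ be the restrictions of $P$ and $\tilde P$ to the event $\{\mathbf X_{U\cup D}=\emptyset\}$.*

*(a) $\beta=\tilde\beta$ a.e. on $U$, and $v=\tilde v$ a.e. on $U-U$.*

*(b) There is a finite measure $\Pi$ on pairs $(\mathbf y,\tilde{\mathbf y})$, with marginals $Q$ and $\tilde Q$, such that for $\Pi$-almost every pair*
$$h_{\mathbf y}=\tilde h_{\tilde{\mathbf y}}\quad\text{a.e. on }U.\tag{5.1}$$

*(c) Let $A$ and $E$ be bounded Borel sets. Suppose that, $\Pi$-almost everywhere, $\mathbf y_E=\emptyset$ is equivalent to $\tilde{\mathbf y}_E=\emptyset$ and implies $\mathbf y_A=\tilde{\mathbf y}_A$. Then the models agree on $(U\cup A,D\cup E)$.*

*Proof.* (a) Put $M_k(\boldsymbol\xi)=\int\prod_{i\le k}e^{-h_{\mathbf y}(\xi_i)}\,Q(d\mathbf y)$. By (3.2), the hypothesis says that
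$$wM_k=\tilde w\tilde M_k\quad\text{a.e. on }U^k,\qquad k\ge0.\tag{5.2}$$
Given $\delta>0$, choose a large ball $B\supset U\cup D$ such that $\bar\beta\int_{B^c}\bar v(\operatorname{dist}(\eta,U))\,d\eta\le\delta/2$. By (P2) and Markov's inequality, $\sup_Uh_{\mathbf y}\le\delta$ on a set of $Q$-measure at least $c_\delta=P(\mathbf X_B=\emptyset)/2>0$. Hence
$$c_\delta e^{-k\delta}\le M_k\le1,$$
and similarly for $\tilde M_k$. Since $\delta$ is arbitrary, (5.2) shows that the essential supremum of $|\log w-\log\tilde w|$ on $U^k$ is finite for each $k$ and is $o(k)$ as $k\to\infty$.

Write $b=\log\beta-\log\tilde\beta$ and $\psi(\xi,\eta)=(\tilde v-v)(\xi-\eta)$, so that
$$\log w-\log\tilde w=\sum_ib(\xi_i)+\sum_{i<j}\psi(\xi_i,\xi_j).$$
The cases $k=1,2$ show that $b$ and $\psi$ are essentially bounded on $U$ and $U^2$. Integrating against $g^{\otimes k}$, where $g$ is a probability density on $U$, gives
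$$k\int bg+\binom k2\iint\psi\,g\otimes g=o(k).$$
So both integrals vanish for every $g$. Thus $b=0$ a.e. on $U$. Since $\psi$ is symmetric, polarization gives $\psi=0$ a.e. on $U^2$. Finally, $|U\cap(U+t)|>0$ for every $t\in U-U$, so (a) follows by Fubini's theorem.

(b) We now have $w=\tilde w$, and hence $M_k=\tilde M_k$, a.e. on $U^k$. Let $C_1,C_2,\dots$ be the rational boxes contained in $U$. The variables $\int_{C_j}e^{-h_{\mathbf y}}$ are bounded, and their mixed moments under $Q$ are integrals of the $M_k$. This sequence therefore has the same distribution under $Q$ as the corresponding sequence under $\tilde Q$.

Define $\Pi$ by drawing the common sequence first, and then drawing $\mathbf y$ and $\tilde{\mathbf y}$ from their conditional distributions given it. Then $e^{-h_{\mathbf y}}$ and $e^{-\tilde h_{\tilde{\mathbf y}}}$ have the same integral over every $C_j$, which gives (5.1).

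(c) Apply (3.2) to $F(\mathbf x)=G(\mathbf x_{U\cup A})\mathbb 1(\mathbf x_{D\cup E}=\emptyset)$ in both models, and write the inner expectations as integrals against $\Pi$. By assumption, $F(\mathbf y\cup\boldsymbol\xi)=F(\tilde{\mathbf y}\cup\boldsymbol\xi)$ for all $\boldsymbol\xi\in U^k$. The remaining factors coincide almost everywhere by (a) and (5.1). ∎

### 5.2 Proofs of Theorem 1 and Corollary 1

Singularities of radial functions with different centres cannot cancel.

**Lemma 2.** *Let $\eta_0,\dots,\eta_m$ be distinct points outside an open set $U$, and let $g_0,\dots,g_m$ be locally integrable on $(0,\infty)$. If $\sum_jg_j(|\cdot-\eta_j|)$ is analytic on $U$, then $g_0$ is analytic at $|\xi-\eta_0|$ for every $\xi\in U$.*

*Proof.* Let $r=|\xi-\eta_0|$. As $d\ge2$, the sphere of radius $r$ about $\eta_0$ has infinitely many points in $U$. Only finitely many of them lie on a line joining $\eta_0$ to another $\eta_j$. Moving $\xi$ on the sphere, we may therefore assume that $\xi-\eta_0$ is parallel to no $\xi-\eta_j$ with $j\ge1$.

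The distribution $u_j=g_j(|\cdot-\eta_j|)$ is annihilated by the infinitesimal rotations about $\eta_j$. These vector fields have polynomial coefficients, and at $\xi$ they span $(\xi-\eta_j)^\perp$. By Proposition 1 of the Appendix, every direction in $WF_A(u_j)$ above $\xi$ is parallel to $\xi-\eta_j$.

The hypothesis gives $WF_A(u_0)\subset\bigcup_{j\ge1}WF_A(u_j)$. So $WF_A(u_0)$ has no direction above $\xi$, and $u_0$ is analytic at $\xi$. In polar coordinates, this says that $g_0$ is analytic at $r$. ∎

*Proof of Theorem 1.* We first check that distant points create an analytic field. Let $\xi\in\mathbb C^d$ with $|\operatorname{Re}\xi|<k$ and $|\operatorname{Im}\xi|<\kappa/3$. For large $|\eta|$, the principal square root of $\sum_l(\xi^{(l)}-\eta^{(l)})^2$ lies within $3|\operatorname{Im}\xi|$ of $|\operatorname{Re}\xi-\eta|$. So $v(\cdot-\eta)$ extends holomorphically to this domain, with modulus at most $\bar v(|\eta|-k-\kappa)$. By (P2), these bounds are almost surely summable over the configuration. Thus, on any bounded open set, the field created by any collection of sufficiently distant points of the configuration is analytic.

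Suppose that $P_U=\tilde P_U$ for a nonempty bounded open set $U$; initially, $U$ is a ball in $W$. Take $\Pi$ from Lemma 1 with $D=\emptyset$. Applying Lemma 2 to (5.1), we obtain for $\Pi$-almost every pair:
$$\mathbb 1(\eta\in\mathbf y)f-\mathbb 1(\eta\in\tilde{\mathbf y})\tilde f\ \text{ is analytic at }|\xi-\eta|,\quad\text{for all }\eta\in\mathbf y\cup\tilde{\mathbf y},\ \xi\in U.\tag{5.3}$$

*Case 1: one of $f,\tilde f$ is not analytic at some $r>0$.* We use neither alternative of the theorem here, so by symmetry we may assume that it is $f$. Let
$$A=\{\eta:|\xi-\eta|=r\text{ for some }\xi\in U\}.$$
This set is bounded and open. Since $U$ is bounded, $A\setminus\bar U$ is nonempty.

By (5.3), every point of $\mathbf y_A$ belongs to $\tilde{\mathbf y}$. By (P3), $\mathbf y_A$ is nonempty on a set of positive $\Pi$-measure, so (5.3) also shows that $f-\tilde f$ is analytic at $r$. Hence $\tilde f$ is not analytic at $r$, and every point of $\tilde{\mathbf y}_A$ belongs to $\mathbf y$.

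Thus $\mathbf y_A=\tilde{\mathbf y}_A$. Lemma 1(c), with $E=\emptyset$, gives $P_{U\cup A}=\tilde P_{U\cup A}$. Every vector of length less than $2r$ is a sum of two vectors of length $r$. Two such steps therefore extend the equality from $U$ to $U+B(o,2r)$. By induction $P=\tilde P$, and Lemma 1(a), applied to large balls, identifies the parameters.

*Case 2: $f$ and $\tilde f$ are analytic on $(0,\infty)$.* Choose their analytic versions. They coincide near $0$ by Lemma 1(a), so we may take $v=\tilde v$. The function
$$H=h_{\mathbf y\setminus\tilde{\mathbf y}}-h_{\tilde{\mathbf y}\setminus\mathbf y}$$
is analytic on the connected set $\mathbb R^d\setminus(\mathbf y\triangle\tilde{\mathbf y})$. It vanishes on $U$ by (5.1), and hence on this whole set.

Suppose that $v$ is not analytic at $o$. If some $\eta$ belonged to $\mathbf y\triangle\tilde{\mathbf y}$, the equation $H=0$ would make $v(\cdot-\eta)$ analytic at $\eta$. So $\mathbf y=\tilde{\mathbf y}$. Lemma 1(c) then applies to every bounded $A$, and we conclude as in Case 1.

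Suppose instead that $v$ is analytic on $\mathbb R^d$. Then the activities are constant by assumption, and equal by Lemma 1(a). With the analytic version of $v$, we have $h_{\mathbf y}=h_{\tilde{\mathbf y}}$ everywhere. Formula (3.2) shows that $\prod_je^{-h_{\mathbf X}(\zeta_j)}$ has the same expectation in both models, for all $\zeta_1,\dots,\zeta_k\in\mathbb R^d$. By (P4), $P=\tilde P$. ∎

*Proof of Corollary 1.* Let $\tilde P$ have density proportional to $2^{-\#\mathbf X_\Lambda}$ with respect to $P$. By (3.1), it is a Gibbs measure for $v$, with the activity halved on $\Lambda$. Independence would give $\tilde P_W=P_W$, contradicting Theorem 1. ∎

### 5.3 Proof of Theorem 2

Singularities of different translates may now cancel. We work instead on events where the field vanishes on part of the window, and use the following geometric fact.

**Lemma 3.** *Let $S$ be bounded, open and strictly convex, let $U$ be open and connected, and let $F$ be finite. Suppose that $F+S$ meets $U$ but misses some nonempty open subset of $U$. Then some nonempty open subset of $U$ lies in one of the sets $\eta+S$, $\eta\in F$, and is disjoint from all the others.*

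*Proof.* The closed set $C=F+\bar S$ and its complement both meet $U$. So $U$ contains a ball centred on $\partial C$. This ball contains points $p\notin C$ and $q\in F+S$.

Choose coordinates $(z,s)\in\mathbb R^{d-1}\times\mathbb R$ in which $q-p$ points vertically upwards. Let $S_0$ be the projection of $S$ on $\mathbb R^{d-1}$. The function $g(z)=\inf\{s:(z,s)\in S\}$ is strictly convex on $S_0$.

Write $\eta=(z_\eta,s_\eta)$. If $z-z_\eta\notin\bar S_0$, the vertical line over $z$ misses $\eta+\bar S$. If $z-z_\eta\in S_0$, it enters that set at height $s_\eta+g(z-z_\eta)$. For $\eta\ne\zeta$, the difference of the two entry heights is a nonzero constant if $z_\eta=z_\zeta$. Otherwise it is strictly monotone in the direction $z_\eta-z_\zeta$. Since $\partial S_0$ is a null set, almost every vertical line enters the sets that it meets at distinct heights.

Move the segment $[p,q]$ slightly onto such a line. Its first point in $C$ then belongs to exactly one set $\eta+\bar S$. The intersection of $\eta+S$ with a small neighbourhood of that point is the required open set. ∎

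*Proof of Theorem 2.* The sets $S$ and $\tilde S$ are symmetric, so they contain $o$. After a translation and a restriction, we may assume that $W$ is a ball centred at $o$ with $\bar W\subset S$. Lemma 1(a) gives $\beta=\tilde\beta$.

We begin with a consequence of Lemma 1(b). Under $Q$, consider the event that $\mathbf y$ has exactly one point in $U+S$. By (P3), the distribution of this point is equivalent to Lebesgue measure on $(U+S)\setminus(U\cup D)$. Disintegrate $\Pi$ with respect to it. For almost every $\eta$ in that set, we obtain a finite $F\subset U+\tilde S$ such that
$$v(\cdot-\eta)=\sum_{\zeta\in F}\tilde v(\cdot-\zeta)\quad\text{a.e. on }U.\tag{5.4}$$

*Step 1: $S=\tilde S$.* For a unit vector $\omega$, let $p(\omega)$ and $\tilde p(\omega)$ maximize $\langle\cdot,\omega\rangle$ on the closures of $S$ and $\tilde S$. By strict convexity, these points are unique and continuous in $\omega$.

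Fix $\omega_0$. Apply (5.4) with $U=W$, $D=\emptyset$, and a point $\eta$ so close to $-p(\omega_0)$ that $\eta+p(\omega_0)\in W$. The open sets $(\eta+S)\cap W$ and $(F+\tilde S)\cap W$ differ by a null set, so they have the same closure in $W$. Hence, near $p(\omega_0)$, the set $\bar S$ coincides with the union of the closures of the sets $\zeta-\eta+\tilde S$, $\zeta\in F$.

For $\omega$ near $\omega_0$, the point $p(\omega)$ lies in one of these closed convex sets. It maximizes $\langle\cdot,\omega\rangle$ on that set locally, and therefore globally. Thus $p(\omega)-\tilde p(\omega)$ belongs to the finite set $F-\eta$.

The continuous map $p-\tilde p$ is consequently locally constant, hence constant on the connected unit sphere. It is odd, so it vanishes. The support functions of $S$ and $\tilde S$ are then equal, and $S=\tilde S$.

*Step 2: propagation.* Let $U$ be bounded, open, connected and disjoint from $D$, and let $B\subset U$ be nonempty and open. We claim that
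$$\text{agreement on }(U,D)\ \Longrightarrow\ \text{agreement on }\big(U+S,\ D\cup(B+S)\big).\tag{5.5}$$
Put $E=B+S$ and $A=(U+S)\setminus(U\cup D\cup E)$. A point $\eta$ lies in $E$ exactly when $\eta+S$ meets $B$. So $\mathbf y_E=\emptyset$ exactly when $h_{\mathbf y}=0$ a.e. on $B$. By (5.1), this is equivalent to $\tilde{\mathbf y}_E=\emptyset$.

Take $\eta\in A$ for which (5.4) holds. The left side vanishes on $B$, so $F+S$ misses $B$. If $\eta\notin F$, Lemma 3 applied to $F\cup\{\eta\}$ gives an open set on which exactly one side of (5.4) is positive. This is impossible. Hence $\eta\in F$, and $\tilde v(\cdot-\eta)\le v(\cdot-\eta)$ a.e. on $U$. Exchanging the two models, we get
$$v(\cdot-\eta)=\tilde v(\cdot-\eta)\ \text{ a.e. on }U,\quad\text{for almost every }\eta\in A.\tag{5.6}$$

By (P2), for $\Pi$-almost every pair, the identity in (5.6) holds at all points of $\mathbf y_A\cup\tilde{\mathbf y}_A$. When $\mathbf y_E=\emptyset$, only these points contribute to (5.1), and the common ones cancel. If $\mathbf y_A\triangle\tilde{\mathbf y}_A$ were nonempty, Lemma 3 would give an open set on which exactly one remaining term is nonzero, contradicting (5.1). So $\mathbf y_A=\tilde{\mathbf y}_A$, and Lemma 1(c) proves (5.5).

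*Step 3: the region of agreement outgrows the void.* Let $\|\cdot\|$ be the norm with open unit ball $S$, and put $K_r=rS$. Choose $\delta>0$ with $K_{4\delta}\subset W$, and a point $a$ with $\|a\|=1+2\delta$. We apply (5.5) three times.

First take $U=K_{4\delta}$ and $B=K_\delta$. This gives agreement on $(K_{1+4\delta},D_1)$, where $D_1=K_{1+\delta}$.

Next take the connected shell $U_1=\{1+\delta<\|\xi\|<1+4\delta\}$ and $B=a+K_\delta$. Since $U_1+S=\{\delta<\|\xi\|<2+4\delta\}$, we get agreement on $(K_{2+4\delta},D_2)$, where
$$D_2=K_{1+\delta}\cup(a+K_{1+\delta})\subset K_{2+3\delta}.$$

Finally take $U_2=K_{2+4\delta}\setminus\bar D_2$ and $B=-a+K_\delta\subset U_2$. The set $\bar D_2$ is star-shaped about $a/2$. Moving outwards along rays from $a/2$ therefore joins every point of $U_2$, within $U_2$, to the connected shell $\{2+3\delta<\|\xi\|<2+4\delta\}\subset U_2$. So $U_2$ is connected. Moreover $U_2+S\supset K_{3+4\delta}\setminus\bar D_2$, and $\partial D_2$ is a null set. We get agreement on $(K_{3+4\delta},D_3)$, where
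$$D_3=D_2\cup(-a+K_{1+\delta})\subset K_{2+3\delta}.$$
In particular $D_3+S\subset K_{3+4\delta}$.

*Step 4: conclusion.* Let $t\in S$. On the connected set $\{\|\xi\|=1+2\delta\}$, the function $\|\xi+t\|$ takes the values $1+2\delta\pm\|t\|$, and hence also the value $1+2\delta$. So $S\subset U_1-U_1$. Lemma 1(a), applied to $(U_1,D_1)$, gives $v=\tilde v$ almost everywhere, and we may take $v=\tilde v$.

The two models now have the same parameters. If they agree on $(\Lambda,D)$ with $D+S\subset\Lambda$, then $P_\Lambda=\tilde P_\Lambda$. This follows from (3.2) with $U=D$, because $h_{\mathbf X}$ on $D$ depends only on $\mathbf X_\Lambda$. Step 3 therefore gives $P_{K_3}=\tilde P_{K_3}$.

If $P_{K_r}=\tilde P_{K_r}$ with $r\ge3$, then (5.5) with $B=K_1$ gives agreement on $(K_{r+1},K_2)$. Since $K_2+S\subset K_{r+1}$, it follows that $P_{K_{r+1}}=\tilde P_{K_{r+1}}$. By induction, $P=\tilde P$. ∎

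### 5.4 Proof of Theorem 3

*Proof.* 1) Let $\theta\in\Theta_m$ have range at most $R$. Let $\bar\mu_N\in\mathcal M_N(\theta)$ be the marginal on $B(o,\varepsilon)$ of
$$\frac1N\sum_{i\le N}\gamma^\theta_{B(o,L_N)}(\cdot\mid\mathbf X-z_i).$$
We compare it with $\hat\mu_N$ by Besag's coding device [2]. The centres are $2\varepsilon$-separated. They can therefore be coloured with $\chi_N=O((\log N)^d)$ colours so that centres of one colour are more than $2L_N+R$ apart.

Fix a colour, and condition on the pattern outside the union of its balls $B(z_i,L_N)$. The patterns inside these balls are then independent, and their laws are the kernels used in $\bar\mu_N$. Hoeffding's inequality, with a union bound over the colours and over $k\le N$, gives
$$P\Big(\max_{k\le N}|\hat\mu_N(A_k)-\bar\mu_N(A_k)|>\tfrac12N^{-1/4}\Big)\le2N\chi_N\exp\Big(-\frac{\sqrt N}{2\chi_N^2}\Big).$$
The right side is summable. By the Borel–Cantelli lemma, almost surely
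$$\varrho(\hat\mu_N,\bar\mu_N)\le\tfrac12N^{-1/4}+2^{-N}<N^{-1/4}\quad\text{for all large }N.\tag{5.7}$$
Fix a realization satisfying (5.7). The true parameter is then eventually accepted.

For fixed $\Lambda$ and $\mathbf y$, the kernel $\gamma^{\vartheta}_\Lambda(\cdot\mid\mathbf y)$ is continuous in total variation as a function of $\vartheta\in\Theta_m$. Indeed, only finitely many points of $\mathbf y$ matter, so each unnormalized Janossy density is continuous in $L^1$. These densities are bounded by $(\sup_{\Theta_m}\beta)^k$, and the normalizing constant is at least $1$.

The accepted parameters therefore form a relatively open subset of $\Theta_m$. For large $N$ this subset is nonempty, so it meets the chosen dense sequence. Hence $\hat\theta_N$ is accepted and lies in $\Theta_m$ for all large $N$.

Let $\theta_\infty\in\Theta_m$ be the limit of a subsequence of $\hat\theta_N$. By (3.3) and (5.7), there are $\nu_N\in\mathcal M_N(\hat\theta_N)$ with $\varrho(\nu_N,\bar\mu_N)\to0$. Both measures are marginals of mixtures of Gibbs kernels in $B(o,L_N)$. Apply Proposition 2 of the Appendix to these mixtures, along a further subsequence. We obtain an element of $\mathcal G(\theta_\infty)$ and an element of $\mathcal G(\theta)$ that agree on every $A_k$, and hence on $B(o,\varepsilon)$.

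Theorem 1 or Theorem 2 gives $\theta_\infty=\theta$. By compactness of $\Theta_m$, $\hat\theta_N\to\theta$. Within a uniformly equicontinuous family, convergence in $L^1$ implies uniform convergence. This proves the first assertion.

2) By (P1), under every Gibbs measure with parameter in $\Theta$, the probability that $\mathbf X\cap W_n$ is empty stays bounded away from zero. Such measures exist for every parameter, by Proposition 2. The value of a consistent estimator on the empty pattern would thus have to converge to every element of $\Theta$. ∎

### 5.5 Proof of Theorem 4

*Proof.* Let $\gamma_n$ be the Gibbs kernel in $\bigcup_{|i|_\infty<n}\Lambda_i$.

Suppose that $\phi_{1,\infty}(n)\to0$. Take $\tilde P\in\mathcal G(\beta,v)$ and $A\in\mathcal F_0$. The function $\gamma_n(A\mid\cdot)$ is local, and it is $P$-almost surely within $\phi_{1,\infty}(n)$ of $P(A)$. By (P3), $P$ and $\tilde P$ have the same local null sets, so this also holds $\tilde P$-almost surely. Integrating under $\tilde P$ and letting $n\to\infty$ gives $\tilde P(A)=P(A)$. By Theorem 1 or 2, $\tilde P=P$.

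Suppose that $\alpha_{1,\infty}(n)\to0$, and let $T\in\bigcap_n\mathcal T_n$ have positive probability. Adding a point does not affect $T$, so $P(\cdot\mid T)$ satisfies (3.1). It coincides with $P$ on $\mathcal F_0$. By Theorem 1 or 2, it equals $P$, and so $P(T)=1$.

For the converses, let $\boldsymbol\xi\in\Lambda_0^k$ and put
$$G_{\boldsymbol\xi}(\mathbf x)=w(\boldsymbol\xi)\,\mathbb 1(\mathbf x_{\Lambda_0}=\emptyset)\prod_ie^{-h_{\mathbf x}(\xi_i)}.$$
This function is local and at most $\beta^k$. Its expectations under $P$ and under $\gamma_n(\cdot\mid\mathbf y)$ are the corresponding Janossy densities on $\Lambda_0$. Hence
$$\sup_{A\in\mathcal F_0}|\gamma_n(A\mid\mathbf y)-P(A)|\le\sum_k\frac1{k!}\int_{\Lambda_0^k}\big|\gamma_n(G_{\boldsymbol\xi}\mid\mathbf y)-\mathbb EG_{\boldsymbol\xi}\big|\,d\boldsymbol\xi.\tag{5.8}$$

If $P$ is the only Gibbs measure, Proposition 2 shows that the integrand tends to zero along every sequence of boundary conditions $\mathbf y_n$. By dominated convergence, the left side of (5.8) tends to zero uniformly in $\mathbf y$. So $\phi_{1,\infty}(n)\to0$.

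If $P$ is tail trivial, take $\mathbf y=\mathbf X$. The expectation of the integrand tends to zero by the backward martingale theorem. Taking expectations in (5.8) gives $\alpha_{1,\infty}(n)\to0$. ∎

## 6 Appendix

For a distribution $u$ on an open set $U\subset\mathbb R^d$, let $WF_A(u)\subset U\times(\mathbb R^d\setminus\{o\})$ be its analytic wave front set. It satisfies $WF_A(u_1+u_2)\subset WF_A(u_1)\cup WF_A(u_2)$.

**Proposition 1** (Hörmander [17], Theorems 8.4.5 and 8.6.1). *The distribution $u$ is analytic at $\xi$ if and only if $WF_A(u)$ has no element above $\xi$. If $L$ is a linear differential operator with real-analytic coefficients and $Lu=0$, then the principal symbol of $L$ vanishes on $WF_A(u)$.*

The second proposition is the usual compactness argument for Gibbs measures (compare Ruelle [22]), with a varying parameter.

**Proposition 2.** *Let $\theta_n\to\theta$ in the metric of Section 3, with constant activities and uniformly bounded ranges. Suppose that $P_n$ satisfies (3.1) for $\theta_n$ whenever $g(\xi,\cdot)=0$ for $\xi\notin B(o,r_n)$, where $r_n\to\infty$. Then a subsequence of $P_n$ converges, on all bounded measurable local functions, to an element of $\mathcal G(\theta)$.*

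*Proof.* Let $b=\sup_n\beta_n$. On a fixed ball $\Lambda$ and for large $n$, formula (3.2) holds for $P_n$ with $U=\Lambda$. It bounds the Janossy densities of $P_n$ by $b^k$.

By weak-* compactness and a diagonal argument, these densities converge weak-* along a subsequence, for every $k$ and every ball $\Lambda=B(o,j)$, $j\in\mathbb N$. The bound $b^k$ gives convergence of the expectation of every function of $\mathbf x_\Lambda$ that is bounded by a multiple of $1+\#\mathbf x_\Lambda$. The limit laws are consistent, so they define a law $P$ on $N_{lf}$.

For $\xi$ in a bounded set and $n$ large, the intensity of $P_n$ within interaction range of $\xi$ is at most $b$. Since all interaction functions take values in $[0,1]$,
$$\mathbb E_{P_n}|\lambda_{\theta_n}(\xi,\mathbf X)-\lambda_\theta(\xi,\mathbf X)|\le|\beta_n-\beta|+b^2\|V_n-V\|_{L^1}\longrightarrow0.$$
We can therefore pass to the limit in (3.1) for bounded local $g$ with bounded support in $\xi$. A monotone class argument gives $P\in\mathcal G(\theta)$. ∎

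## References

[1] I. Ba, J.-F. Coeurjolly and F. Cuevas-Pacheco. Pairwise interaction function estimation of stationary Gibbs point processes using basis expansion. *Annals of Statistics*, 51, 2023.

[2] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *Journal of the Royal Statistical Society, Series B*, 36:192–236, 1974.

[3] J.T. Chayes, L. Chayes and E.H. Lieb. The inverse problem in classical statistical mechanics. *Communications in Mathematical Physics*, 93:57–121, 1984.

[4] J.-F. Coeurjolly and F. Lavancier. Parametric estimation of pairwise Gibbs point processes with infinite range interaction. *Bernoulli*, 23:1299–1334, 2017.

[5] J.-F. Coeurjolly and N. Morsli. Poisson intensity parameter estimation for stationary Gibbs point processes of finite interaction range. *Spatial Statistics*, 4:45–56, 2013.

[6] F. Comets. On consistency of a class of estimators for exponential families of Markov random fields on the lattice. *Annals of Statistics*, 20:455–468, 1992.

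[7] D. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes*. Springer, New York, 1988.

[8] J. Dedecker. Exponential inequalities and functional central limit theorems for random fields. *ESAIM Probability and Statistics*, 5:77–104, 2001.

[9] D. Dereudre and F. Lavancier. Consistency of likelihood estimation for Gibbs point processes. *Annals of Statistics*, 45:744–770, 2017.

[10] P.J. Diggle, D.J. Gates and A. Stibbard. A nonparametric estimator for pairwise-interaction point processes. *Biometrika*, 74:763–770, 1987.

[11] M. El Machkouri. Kahane–Khintchine inequalities and functional central limit theorem for stationary random fields. *Stochastic Processes and their Applications*, 102:285–299, 2002.

[12] F. Frommer, M. Hanke and S. Jansen. A note on the uniqueness result for the inverse Henderson problem. arXiv:1903.03317, 2019.

[13] F. Frommer, T. Kuna and D. Tsagkarogiannis. An inversion formula for the 2-body interaction given the correlation functions. arXiv:2604.14681, 2026.

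[14] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller. Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009, 2026.

[15] J. Heikkinen and A. Penttinen. Bayesian smoothing in the estimation of the pair potential function of Gibbs point processes. *Bernoulli*, 5:1119–1136, 1999.

[16] R.L. Henderson. A uniqueness theorem for fluid pair correlation functions. *Physics Letters A*, 49:197–198, 1974.

[17] L. Hörmander. *The Analysis of Linear Partial Differential Operators I*. Second edition, Springer, Berlin, 1990.

[18] I. Molchanov. *Statistics of the Boolean Model for Practitioners and Mathematicians*. Wiley, Chichester, 1997.

[19] N. Morsli. A nonparametric estimator for stationary pairwise interaction point processes under mixing conditions. Preprint hal-01179943v1, 2015.

[20] X.X. Nguyen and H. Zessin. Integral and differential characterizations of the Gibbs process. *Mathematische Nachrichten*, 88:105–115, 1979.

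[21] D. Ruelle. *Statistical Mechanics: Rigorous Results*. Benjamin, New York, 1969.

[22] D. Ruelle. Superstable interactions in classical statistical mechanics. *Communications in Mathematical Physics*, 18:127–159, 1970.
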